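# Avoidance of uninformative limits by a stochastic semisupervised clustering algorithm with decreasing steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaski proved that the cost of a stochastic semisupervised clustering algorithm converges and that its gradient tends to zero. This leaves open whether the clusters learn anything about the class labels. We show that they do, with probability one and from every initial value. We assume independent, identically distributed, bounded data in dimension at least two, no class confined to a hyperplane through the origin, and nonincreasing Robbins–Monro steps. With three or more clusters, the information between cluster and class then has a positive limit whenever the class depends on the data. With two clusters, the exact condition is that some odd moment differs between the classes. The excluded stationary points can be flat to arbitrarily high order, and the noise in the cluster centres vanishes at them.

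## 1 Introduction

The clustering method of Sinkkonen and Kaski (2002) receives pairs $(x,c)$, with $x\in\mathbb R^n$ and $c\in\{1,\dots,N_c\}$, and minimizes

$$C=\sum_{l=1}^N E\big[\,y_l(x;\theta)\,\mathrm{KL}(p(\cdot|x),\psi_l)\,\big].\tag{1}$$

There are $N\ge2$ clusters. For a fixed $\kappa>0$, their memberships and prototypes are

$$y_l(x;\theta)=\frac{\exp(\kappa x^T\theta_l/|\theta_l|)}{\sum_j\exp(\kappa x^T\theta_j/|\theta_j|)},\qquad \psi_{li}=\frac{\exp\gamma_{li}}{\sum_k\exp\gamma_{lk}} .$$

The centres $\theta=(\theta_1,\dots,\theta_N)$ are kept on the product $\mathcal S$ of $N$ unit spheres. At step $t$ the algorithm draws a fresh pair $(x,c)$, and then two indices $j,l$ independently with probabilities $y_1(x;\theta),\dots,y_N(x;\theta)$. It sets

$$\theta_l\leftarrow\theta_l+\alpha_t\kappa\,\big(x-(x^T\theta_l)\theta_l\big)\log\frac{\psi_{lc}}{\psi_{jc}},\qquad \gamma_l\leftarrow\gamma_l+\alpha_t(e_c-\psi_l),\tag{2}$$

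where $e_c$ is the $c$th coordinate vector, and rescales $\theta_l$ to unit length. For $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, Kaski (2000) proved that almost surely the parameters are bounded, the cost converges, and its gradient tends to zero.

These conclusions are compatible with complete failure. Let $p=(p_i)$ be the distribution of $c$. If all centres coincide and all prototypes equal $p$, the gradient vanishes. The cost is then $C_0=E\,\mathrm{KL}(p(\cdot|x),p)$, the cost of ignoring $x$. What has been learned is measured by the mutual information between cluster and class,

$$\mathcal I(\theta)=\sum_{l,i}P_{li}\log\frac{P_{li}}{\pi_lp_i},\qquad P_{li}(\theta)=E[y_l\,1_{c=i}],\qquad \pi_l(\theta)=E\,y_l .$$

We say that a run *collapses* if $\mathcal I(\theta(t))\to0$. Our aim is to exclude collapse under the following assumptions.

**(A1)** The samples are independent and identically distributed, $n\ge2$, and $|x|\le R$. Every class has positive probability, and every matrix $E[xx^T\mid c=i]$ is nonsingular.

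**(A2)** The steps are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Nonsingularity is automatic when $x$ has a density, as in Kaski (2000), whose proof also uses bounded data implicitly. The only additional restriction is that the steps do not increase.

**Theorem.** *Assume (A1) and (A2). Suppose that either*

- *$N\ge3$ and $c$ is not independent of $x$, or*
- *$N=2$ and some moment of $x$ of odd total degree differs between two classes.*

*Then there is a number $\mathcal I_*>0$, depending only on the data distribution, $N$ and $\kappa$, with the following property. For every initial value, with probability one, the parameters are bounded, the gradient of $C$ tends to zero, and*

$$C_0-\lim_{t\to\infty}C(t)=\lim_{t\to\infty}\mathcal I(\theta(t))\ \ge\ \mathcal I_* .\tag{3}$$

*If neither condition holds, $\mathcal I$ vanishes identically.*

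Thus the algorithm finds informative clusters whenever the model contains any. We do not claim that it reaches a local minimum, and we leave nonmonotone steps open.

Later work has relaxed the step size conditions for stationarity (Mertikopoulos et al., 2020; Jin et al., 2025). For analytic costs and sufficiently fast decreasing steps, it also gives convergence to a single stationary point (Tadić, 2015; Dereich and Kassing, 2021). Neither conclusion excludes collapse. The standard results that exclude particular limits require linear instability and noise in the unstable directions (Pemantle, 1990; Brandière and Duflo, 1996; Mertikopoulos et al., 2020); Tarrès (2000) treats repulsive traps. A flat unstable point can in fact be a limit with positive probability, even in one dimension (Pemantle, 1991; Karatapanis, 2021).

The traps here can be arbitrarily flat. Take $x$ uniform on the unit disc and two classes with

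$$p(1|x)=\tfrac12\big(1+\operatorname{Re}(x_1+\mathrm ix_2)^k\big),\qquad k\ge2 .$$

The classes have the same moments of degree below $k$. Where the centres coincide, a derivative of $y_l$ of order $r$ is a polynomial in $x$ of degree at most $r$. Hence $\mathcal I$ vanishes there to order at least $2k$. If also all $\psi_l=p$, the Hessian of $C$ is positive semidefinite, the prototype directions are attracting, and the update of the centres is identically zero. To our knowledge, no earlier avoidance theorem covers such points.

The argument has six parts. We show that (i) the cost and the information converge together, (ii) the conditions of the theorem decide whether informative clusters exist, (iii) the slow motion of the centres can be separated from the prototypes, (iv) a collapsing run must converge to a flat point, (v) the noise remaining near such a point is predictable up to a constant factor, and (vi) this noise prevents convergence to the point.

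Part (i) is essentially Kaski's theorem, proved along the lines of Bottou (1998). The projection along stable fibres in (iii) is in the spirit of Katzenberger (1991). Combining an escape estimate with a zero–one law goes back to Pemantle (1990). The main new ingredient is the Lyapunov function (27).

Throughout, $E_t$ is expectation given the history $\mathcal F_t$ before step $t$, and $\Delta V=V_{t+1}-V_t$. Time indices are often suppressed. The letter $K$ denotes a positive constant that may change from line to line and does not depend on time.

## 2 The cost and the information converge together

We have $y_l\ge y_0=e^{-2\kappa R}/N$. Put $\lambda=y_0\min_ip_i$, so that $P_{li}\ge y_0p_i\ge\lambda$. Let $w_l$ be the orthogonal projection of $\gamma_l-\log p$ onto the vectors with coordinate sum zero. The algorithm conserves the coordinate sum of $\gamma_l$, so we may use $w=(w_l)\in\mathbb R^q$, with $q=N(N_c-1)$, in place of $\gamma$. Define

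$$m_l(\theta)=P_l-\pi_lp,\qquad m=(m_l)\in\mathbb R^q,\qquad \Lambda(v)=\log\sum_ip_ie^{v_i}-p^Tv .$$

The gain $G=C_0-C$ has the two expressions

$$G=m(\theta)^Tw-\sum_l\pi_l(\theta)\Lambda(w_l)=\mathcal I(\theta)-\sum_l\pi_l\,\mathrm{KL}(P_l/\pi_l,\psi_l).\tag{4}$$

Since $x$ is bounded, $m$ and $\pi_l$ are real analytic on the connected set $(\mathbb R^n\setminus\{0\})^N$. They are invariant under positive scaling of each $\theta_l$. All derivatives below are Euclidean.

Write the increment (2) as $\alpha h=\alpha(h^\theta,h^w)$. Differentiation gives $E_th=\nabla G$. As $h^\theta$ is tangent to $\mathcal S$, the normalization is of second order:

$$\Delta\theta=\alpha h^\theta+O(\alpha^2|w|^2),\qquad |h^\theta|\le K|w|,\qquad \Delta w=\alpha h^w,\qquad |h^w|^2\le2 .\tag{5}$$

We use the theorem of Robbins and Siegmund (1971). If nonnegative adapted variables satisfy $E_t\Delta V\le b_t-a_t$, then $V$ converges and $\sum a_t<\infty$ almost surely on $\{\sum b_t<\infty\}$.

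Fix $l$ and set $d_i=\max_kw_{lk}-w_{li}$. Then $\sum_id_i\ge|w_l|$ and $\psi_{li}\le Ke^{-d_i}$. Therefore

$$w_l^T(P_l-\pi_l\psi_l)=-\sum_iP_{li}d_i+\pi_l\sum_i\psi_{li}d_i\le-\lambda|w_l|+K .$$

The squared distance $V$ from $w_l$ to a sufficiently large ball about the origin consequently satisfies $E_t\Delta V\le2\alpha^2$. Thus $w$ is almost surely bounded.

For $w$ in a bounded set, Taylor's formula gives

$$E_t\Delta G\ge\alpha|\nabla G|^2-K\alpha^2,\qquad E_t\Delta|\nabla G|^2\le K\alpha|\nabla G|^2+K\alpha^2.\tag{6}$$

Since $C\ge0$, the first inequality shows that $G$ converges and that $\sum\alpha|\nabla G|^2<\infty$. The second then shows that $|\nabla G|^2$ converges, necessarily to zero.

In particular $\nabla_{w_l}G=P_l-\pi_l\psi_l\to0$, and (4) gives the equality in (3). On a collapsing run, Pinsker's inequality now yields

$$m(\theta)\to0,\qquad w\to0,\qquad G\to0.\tag{7}$$

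We also use the inequality of Łojasiewicz (1965). Near any point $u_0$, a real analytic function $V$ satisfies $|V-V(u_0)|^{a}\le K|\nabla V|$ for some $a\in(0,1)$.

The stationary points of $G$ in $\mathcal S\times\mathbb R^q$ form a compact set, because $\psi_l=P_l/\pi_l$ at each of them. By the inequality, $G$ takes finitely many values on this set. Its limit along a run is almost surely one of these values. If $\mathcal I\not\equiv0$, the value $\max\mathcal I$ is positive, and we let $\mathcal I_*$ be the least positive stationary value. To prove (3), it is then enough to exclude collapse.

## 3 Three clusters detect every dependence

The information vanishes identically exactly when $m$ does. Take $\theta_2=\dots=\theta_N$ and put $v=\kappa(\theta_1-\theta_2)$. Since $n\ge2$, this vector ranges over the ball of radius $2\kappa$. We have

$$m_1=E[\phi(x^Tv)(e_c-p)],\qquad \phi(s)=\frac1{1+u},\qquad u=(N-1)e^{-s}.$$

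Thus $m\equiv0$ implies $\phi^{(k)}(0)\,E[(x^Tv)^k(e_c-p)]=0$ for all $k$ and $v$.

Since $d/ds=-u\,d/du$, induction gives $\phi^{(k)}=uA_k(u)/(1+u)^{k+1}$ for $k\ge1$, where $A_k$ is a polynomial with integer coefficients and $A_k(0)=\pm1$. If $N\ge3$, then $A_k(N-1)\equiv\pm1$ modulo $N-1$, so $\phi^{(k)}(0)\ne0$. In that case $m\equiv0$ forces all moments of $x$ to agree between the classes. For bounded data this means independence. The converse is immediate.

If $N=2$, then $m_2=-m_1$ and $\phi(s)=\frac12+\frac12\tanh(s/2)$. The nonzero Taylor coefficients of $\tanh$ are exactly those of odd order. By analyticity, $m\equiv0$ exactly when all odd moments agree.

This proves the last assertion of the theorem. From now on we assume $m\not\equiv0$. By analyticity, $m$ then vanishes to finite order at each of its zeros.

## 4 The slow motion can be separated from the prototypes

We work in a compact neighbourhood of $\mathcal S$. Let $B(\theta)$ be the Jacobian of $m$. Put $F=\operatorname{diag}(p)-pp^T$ and $A(\theta)=\operatorname{diag}(\pi_lF)$. Then $A\succeq\lambda I$ on $\mathbb R^q$, and the Hessian of $G$ at $(\theta,0)$ is

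$$H=\begin{pmatrix}0&B^T\\ B&-A\end{pmatrix}.$$

By the min–max principle, $q$ eigenvalues of $H$ are at most $-\lambda$ and the others are nonnegative. The negative spectral subspace therefore depends analytically on $\theta$. It meets $\{w=0\}$ trivially, so it has the form $\{(-Tw,w)\}$ with $T(\theta)$ analytic. Its invariance and negativity give

$$B^T=T(A+BT),\qquad S:=A+BT+T^TB^T\succeq\lambda I .$$

Consequently

$$TS=MB^T,\qquad M:=I+TT^T\succeq I.\tag{8}$$

Thus $|T|\le K|B|$. Also $BTS\succeq BB^T$, so $|BT|\ge|B|^2/K$.

Set $\mu=S^{-1/2}m$ and $U=\frac12|\mu|^2$. From (8) and the Łojasiewicz inequality,

$$Tm=M\nabla U+O(U),\qquad U=o(|\nabla U|)\quad\text{as }U\to0.\tag{9}$$

**A change of coordinates.** For a parameter $X$ near $\mathcal S$, consider the vector field $\nabla G-(0,m(X))$. It vanishes at $(X,0)$ and has linearization $H(X)$ there.

We apply the strong stable manifold theorem (see Hirsch et al., 1977). At a zero of a smooth vector field whose eigenvalues are either at most $-\lambda$ or nonnegative, the exponentially converging orbits form a smooth local invariant manifold tangent to the negative spectral subspace. This manifold depends smoothly on parameters, by the implicit function theorem applied to the Lyapunov–Perron equation with weight $e^{\lambda t/2}$.

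Our manifolds are graphs $\theta=X-T(X)w+O(|w|^2)$. Hence $(X,w)$ are smooth coordinates near $\mathcal S\times\{0\}$. The function $X(\theta,w)$ is constant on each manifold, so

$$\partial_\theta X\,\nabla_\theta G+\partial_wX\,\big(\nabla_wG-m(X)\big)=0.\tag{10}$$

Write $\nabla_wG=m(X)+f(X,w)$. Then $f(X,0)=0$ and $\partial_wf(X,0)=-(A+BT)$. The symmetric part of this matrix is $-(A+S)/2\preceq-\lambda I$. For small $w,w'$ we obtain

$$(w-w')^T\big(f(X,w)-f(X,w')\big)\le-\tfrac34\lambda|w-w'|^2.\tag{11}$$

At fixed $\theta$, expand $X=\theta+Tw+Q(w)+O(|w|^3)$ with $Q$ quadratic. The quadratic terms in (10) give

$$\nabla Q(w)\,Aw=-\tfrac12\sum_l(w_l^TFw_l)\nabla\pi_l+O(|B||w|^2).$$

In an orthonormal eigenbasis of $A$, the operator $Q\mapsto\nabla Q(w)Aw$ multiplies each monomial by a number at least $2\lambda$. Inverting it yields

$$Q(w)=-\tfrac14\sum_l|w_l|^2\,\frac{\nabla\pi_l}{\pi_l}+O(|B||w|^2).$$

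Now $E_t|h^w_l|^2=\sum_iP_{li}|e_i-\psi_l|^2=\pi_l\operatorname{tr}F+O(|m|+|w|)$. Since $\sum_l\nabla\pi_l=0$, the leading terms cancel:

$$E_tQ(h^w)=O(|B|+|m|+|w|).\tag{12}$$

Without this cancellation, $X$ would have a drift of order $\alpha^2$ that could dominate its noise.

**One step of the algorithm.** Abbreviate

$$z=|\mu(X)|,\qquad b=|B(X)|+z,\qquad \omega=|w|+\alpha .$$

From now on $U,\mu,B,T,S,M$ are evaluated at $X$. In particular $|\nabla U|\le Kbz$. The following estimates hold for large $t$ when $|w|,z\le\delta$, with $\delta$ sufficiently small.

Expand $X$ to second order along (5). The first-order term has mean $\alpha\,\partial_wX\,m(X)$ by (10), and $\partial_wX=T+O(|w|)$. The second-order term is $\alpha^2Q(h^w)+O(\alpha^2|w|)$. Using (9) and (12), we get

$$\Delta X=\alpha Th^w+O(\alpha\omega),\qquad |\Delta X|\le K\alpha(b+\omega),\tag{13}$$

$$E_t\Delta X=\alpha M\nabla U+O\big(\alpha z(z+|w|)+\alpha^2(b+\omega)\big).\tag{14}$$

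By (13), $\Delta\mu=\alpha S^{-1/2}BTh^w+O(\alpha(zb+b\omega+\omega^2))$. We have $E_t[h^w(h^w)^T]\succeq\lambda I$ and $|BT|\ge|B|^2/K$. Young's inequality therefore gives

$$\alpha b^2\le K(E_t|\Del\mu|^2)^{1/2}+K\alpha(z^2+\omega^2).\tag{15}$$

Next,

$$\Delta U=\nabla U^T\Delta X+O(z|\Delta X|^2)+\tfrac12|\Delta\mu|^2.\tag{16}$$

By (9), (13) and (14), the first two terms have conditional mean at least

$$\tfrac12\alpha|\nabla U|^2-K\alpha z^2|w|^2-K\alpha^2z(b^2+\omega^2).$$

By (15), $K\alpha^2zb^2\le\frac14E_t|\Delta\mu|^2+K\alpha^2z^2+K\alpha^2z\omega^2$. Hence

$$E_t\Delta U\ge\tfrac12\alpha|\nabla U|^2+\tfrac14E_t|\Delta\mu|^2-K(\alpha|w|^2+\alpha^2)U-K\alpha^2z\omega^2.\tag{17}$$

## 5 A collapsing run converges to a flat point

For $\rho>0$, let $\Phi(y)=y/(y+\rho)$. Direct calculation shows that, for $y\ge0$ and $|Z|\le(y+\rho)/2$,

$$\Phi(y+Z)-\Phi(y)\ge\Phi'(y)\Big(Z-\frac{2Z^2}{y+\rho}\Big).\tag{18}$$

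We first prove that, almost surely on collapse,

$$U_t/\alpha_t\to0.\tag{19}$$

Fix a large $t_0$. Let $\tau$ be the first time from $t_0$ on at which $|w|>\delta$ or $z>\delta$, and let $\mathcal E$ be the event that the run collapses and $\tau=\infty$. By (7), countably many such events cover collapse.

Before $\tau$, (11) gives $|w|\le K(z+|\nabla G|)$. Also $\alpha^2z\omega^2\le\alpha z^2\omega^2+\alpha^3\omega^2$. Insert these bounds in (17), and absorb the term $K\alpha U^2$ by (9), decreasing $\delta$ if necessary. This gives

$$E_s\Delta U\ge\tfrac14\alpha|\nabla U|^2-K(\alpha|\nabla G|^2+\alpha^2)U-K\alpha^3,\qquad |\Delta U|\le K\alpha|\nabla U|+K\alpha^2 .$$

Fix $t\ge t_0$ and take $\rho=K_1\alpha_t$, with $K_1$ a large constant. For $t\le s<\tau$ we have $\alpha_s\le\alpha_t$, so (18) applies and yields

$$E_s\Delta\Phi(U)\ge-K\alpha|\nabla G|^2-K\alpha^2 .$$

By (6), the stopped process $\Phi(U)+KG$ has conditional mean increments at least $-K\alpha^2$. It is bounded, and it tends to zero on $\mathcal E$. Thus, on $\{t<\tau\}$,

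$$\frac{U_t}{U_t+K_1\alpha_t}\le K|G_t|+KP(\mathcal E^c\mid\mathcal F_t)+K\sum_{s\ge t}\alpha_s^2 .$$

Lévy's zero–one law states that $P(\mathcal E\mid\mathcal F_t)\to1_{\mathcal E}$ almost surely. This proves (19).

Now let $\tau$ instead be the first time from $t_0$ on at which $|w|>\delta$ or $z^2>\alpha$. The sums in the rest of this section run over $t_0\le s<\tau$. By (11),

$$E_s\Delta|w|^2\le-\lambda\alpha|w|^2+K\alpha^2,$$

so $E\sum\alpha|w|^2<\infty$. Because the steps do not increase, summation by parts gives, for $t_0\le u<\tau$,

$$\sum_{s=t_0}^u\frac{\Delta U_s}{\alpha_s}\le\frac{U_{u+1}}{\alpha_u}\le K .$$

Divide (17) by $\alpha$, sum, and take expectations. It follows that, almost surely,

$$\sum\big(|\nabla U|^2+\alpha^{-1}E_s|\Delta\mu|^2\big)<\infty.$$

Hence $\sum|E_s\Delta X|<\infty$ by (14), and $\sum\alpha b^4<\infty$ by (15). The martingale part of $X$ converges, since its increments are $O(\alpha)$.

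On $\{\tau=\infty\}$, therefore, $X$ converges and $b\to0$. By (19), these events cover collapse up to a null set. **Almost every collapsing run converges to a point $(\theta^*,0)$ with $m(\theta^*)=0$ and $B(\theta^*)=0$.**

## 6 The remaining noise is predictable up to a constant factor

At such a point, there is a $k\ge1$ for which all derivatives of $m$ through order $k$ vanish and some derivative of order $k+1$ does not. Put

$$J=(m,\nabla m,\dots,\nabla^km),$$

evaluated at $X$. Then $b\le K|J|$.

Let $\Pi(\theta)$ be the projection onto the tangent space of $\mathcal S$. Each entry of $J$ is homogeneous in each $\theta_l$, so its radial derivatives vanish wherever $J$ does. Hence $\nabla J(\theta^*)\Pi(\theta^*)\ne0$. Choose a small open ball $\mathcal B$ about $\theta^*$, and decrease $\delta$, so that

$$|\nabla J\,\partial_\theta X\,\Pi|\ge1/K\qquad(\theta\in\mathcal S,\ X\in\mathcal B,\ |w|\le\delta).\tag{20}$$

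For each $k$, countably many such balls cover the possible limits. By Section 5, it suffices to prove that the following event $\mathcal E$ is null for every $k$, $\mathcal B$ and large $t_0$:

$$X_s\in\mathcal B,\qquad |w_s|\le\delta,\qquad z_s^2\le\alpha_s\qquad\text{for all }s\ge t_0,\tag{21}$$

and $J_s\to0$, $w_s\to0$, $U_s/\alpha_s\to0$.

Suppose that $P(\mathcal E)>0$. Choose a run in $\mathcal E$ along which $P(\mathcal E\mid\mathcal F_t)\to1$. For the rest of the paper, $P$ and $E$ are conditional on its history at a large time $t$, and $o(1)$ refers to $t\to\infty$. Let $\tau\ge t$ be the first time at which a condition in (21) fails. Then

$$P(\tau<\infty)\le P(\mathcal E^c)=o(1),\qquad w_t=o(1).$$

**The noise in $J$.** For each outcome $(x,c,j,l)$, let

$$\Xi(X,w)=\nabla J\,(\partial_\theta X\,h^\theta+\partial_wX\,h^w).$$

At $w=0$ we have $h^\theta=0$ and $|\Xi(X,0)|\le Kb$. Let $g(X,w)$ be the root mean square of $\Xi(X,w)-\Xi(X,0)$, under the distribution of the outcome at $(X,w)$. Put

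$$\zeta_s=\alpha_s\big(\Xi(X_s,w_s)-\Xi(X_s,0)\big),\qquad \sigma_s=\alpha_sg(X_s,w_s).$$

Then

$$\Delta J=\zeta+O(\alpha b+\alpha^2),\qquad E_s|\zeta|^2=\sigma^2,\qquad |\zeta|\le K\sigma.\tag{22}$$

For the last bound, note that $\zeta$ is affine in $x$ for fixed $c,j,l$, and that $y_jy_l\ge y_0^2$. The $L^2$ and essential supremum norms are equivalent on this finite-dimensional space of bounded functions.

Moreover, $g$ is the norm, in a fixed $L^2$ space, of $\sqrt{y_jy_l}\,(\Xi(X,w)-\Xi(X,0))$. This function is smooth in $(X,w)$ and vanishes at $w=0$. Thus

$$|g(X,w)-g(X',w')|\le K\big(|w-w'|+|w'||X-X'|\big).\tag{23}$$

The same bound holds for $f$.

Compare an outcome $(x,c,j,l)$ with $(x,c,l,l)$. They have the same $h^w$, and the second has $h^\theta=0$. Their values of $\zeta/\alpha$ therefore differ by $\nabla J\,\partial_\theta X\,h^\theta$. Choose a cluster $l$ whose block in (20) has norm at least $1/K$. Nonsingularity of the matrices in (A1) gives

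$$g^2\ge\frac1K\sum_j|\log\psi_l-\log\psi_j|^2\ge\frac{|D|^2}{K},\qquad D:=w_1-w_2 .\tag{24}$$

We shall find a number $\bar\rho$, known at time $t$, such that $\Gamma=\sum_{t\le s<\tau}\sigma_s^2$ satisfies

$$E\Gamma\ge\bar\rho/K,\qquad E\Gamma^2\le K\bar\rho^{\,2}.\tag{25}$$

**A lower bound.** Put $L_s=\sum_{t\le u<s}\alpha_u$. For a constant $\ell\le1$ to be fixed shortly, define

$$I_r=\{s\ge t:r\ell\le L_s<(r+1)\ell\},\qquad v_r=\sum_{s\in I_r}\alpha_s^2,\qquad \rho_0=\sum_{r\ge0}v_r^2 .$$

For $s\in I_r$, let $V_s=\sum_{u\in I_r,\,u<s}\alpha_u^2$.

From a state with $|w|\le\delta$ at the beginning of $I_r$, run two conditionally independent, unstopped copies of the algorithm. Both stay in a fixed bounded set during the block. By (5) and the Gronwall and Burkholder inequalities, their maximal distance up to time $s$ has $L^4$ norm at most $K\sqrt{V_s}$, with $K$ independent of $\ell$.

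The difference between their values of $D_s$ is a martingale term plus a drift term. The martingale term has second moment at least $V_s/K$, because each step updates cluster 1 with any given class with probability at least $\lambda$. The drift term has $L^2$ norm at most $K\ell\sqrt{V_s}$. Fix $\ell$ so small that the martingale term dominates.

The Paley–Zygmund inequality now shows that the squared difference is at least $V_s/K$ with probability at least $1/K$. By symmetry, the same holds for $|D_s|^2$ in a single copy. Since $P(\tau<\infty)=o(1)$, (24) gives

$$E\Gamma\ge\frac1K\sum_{s\ge t}\alpha_s^2V_s=\frac1{2K}\Big(\rho_0-\sum_{s\ge t}\alpha_s^4\Big).$$

There is a sequence of times $t$ along which $\alpha_t^2/v_0\to0$. Otherwise $v_0\le a\alpha_t^2$ for some integer $a$ and all large $t$. The block $I_0$ eventually contains $t+4a$, so $\alpha_{t+4a}\le\alpha_t/2$. This contradicts $\sum\alpha_t=\infty$. We restrict $t$ to such a sequence.

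For large $t$, the steps in each block sum to at least $\ell/2$. Monotonicity gives $\alpha_s\le2v_{r-1}/\ell$ for $s\in I_r$ and $r\ge1$. Hence

$$\sum_{s\ge t}\alpha_s^4\le\alpha_t^2v_0+K\alpha_t\sum_{r\ge1}v_{r-1}v_r=o(\rho_0).\tag{26}$$

In particular, $E\Gamma\ge\rho_0/K$.

**The predictable part.** Define

$$\bar w_t=w_t,\qquad \bar w_{s+1}=\bar w_s+\alpha_sf(X_t,\bar w_s),\qquad \nu_s=\sum_{t\le u<s}\alpha_u^2e^{-\lambda(L_s-L_u)} .$$

By (11), the map $w\mapsto w+\alpha f(X,w)$ contracts by the factor $1-\frac23\lambda\alpha$ for small $\alpha$. Thus $|\bar w_s|\le|w_t|e^{-2\lambda L_s/3}$.

For a variable at time $s$, write $\|\cdot\|$ for its $L^4$ norm after multiplication by $1_{s<\tau}$. Before $\tau$, (14) gives $|E_s\Delta X|\le K\alpha^{3/2}$. The Burkholder and Cauchy–Schwarz inequalities yield

$$\|X_s-X_t\|^2\le K(1+L_s)\sum_{t\le u<s}\alpha_u^2,\qquad\text{and hence}\qquad |\bar w_s|^2\|X_s-X_t\|^2\le K\nu_s .$$

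The difference $w_{s+1}-\bar w_{s+1}$ consists of three terms:

- the difference of the images of $w_s$ and $\bar w_s$ under the contraction at $X_s$;
- the term $\alpha_s[m(X_s)+f(X_s,\bar w_s)-f(X_t,\bar w_s)]$, whose norm is at most $K\alpha_s\sqrt{\alpha_s+\nu_s}$;
- a martingale difference bounded by $K\alpha_s$.

Expanding the fourth power shows that the last term increases the squared $L^4$ norm by at most $K\alpha_s^2$. Young's inequality gives

$$\|w_{s+1}-\bar w_{s+1}\|^2\le(1-\tfrac54\lambda\alpha_s)\|w_s-\bar w_s\|^2+K\alpha_s(\alpha_s+\nu_s).$$

Since $\nu_{s+1}\ge(1-\lambda\alpha_s)\nu_s+\alpha_s^2/2$, induction yields $\|w_s-\bar w_s\|^2\le K\nu_s$.

Put $\bar\sigma_s=\alpha_sg(X_t,\bar w_s)$. By (23), $\|\sigma_s-\bar\sigma_s\|^2\le K\alpha_s^2\nu_s$. Therefore the $L^2$ norm of $\sum_{t\le s<\tau}(\sigma_s-\bar\sigma_s)^2$ is at most

$$K\sum_{s\ge t}\alpha_s^2\nu_s\le K\sum_{r'\le r}v_{r'}v_re^{-\lambda\ell(r-r')}\le K\rho_0 .$$

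Take $\bar\rho=\rho_0+\sum_{s\ge t}\bar\sigma_s^2$. The upper bound in (25) follows. We also obtain

$$E\Gamma\ge\tfrac12P(\tau=\infty)\sum_{s\ge t}\bar\sigma_s^2-K\rho_0 .$$

Together with $E\Gamma\ge\rho_0/K$, this proves the lower bound in (25).

## 7 Collapse has probability zero

The drift $\alpha M\nabla U$ can push $J$ towards zero, but it can do so only by increasing $U$. We therefore add to $|J|^2$ a growing multiple of $U$.

Define

$$\epsilon_t=|w_t|^2+\alpha_t,\qquad \epsilon_{s+1}=e^{-\lambda\alpha_s}\epsilon_s+(1-e^{-\lambda\alpha_s})\alpha_s .$$

This sequence is nonincreasing. It satisfies $\epsilon_s\ge\alpha_s$ and $\epsilon_s\ge|w_t|^2e^{-\lambda L_s}+\lambda\nu_s$. Section 6 therefore gives $E[|w_s|^2;\,s<\tau]\le K\epsilon_s$. Summing the recursion shows that $\sum_{s\ge t}\alpha_s\epsilon_s=o(1)$.

For a small constant $\eta\in(0,1)$, put

$$Y_s=|J_s|^2+2\eta U_s/\epsilon_s.\tag{27}$$

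Then $Y_s\to0$ on $\mathcal E$. Also $b\le K\sqrt Y$ and $z\le\sqrt{\epsilon Y/\eta}$.

**The error terms.** Set

$$\beta=\alpha(\epsilon+|w|^2),\qquad \vartheta=\frac{\alpha^2(\epsilon+|w|^2)}{\sqrt\epsilon} .$$

Then $\alpha^2+\alpha\omega^2\le K\beta$ and $\alpha^2\omega+\alpha^2\omega^2/\sqrt\epsilon\le K\vartheta$. Monotonicity of $\epsilon$ gives

$$\sum_r\max_{I_r}\epsilon\le\epsilon_t+K\sum_{s\ge t}\alpha_s\epsilon_s=o(1).$$

By the Cauchy–Schwarz inequality over blocks, $\sum_{s\ge t}\alpha_s^2\sqrt{\epsilon_s}=o(\sqrt{\rho_0})$. With (26), it follows that, uniformly for $\rho\ge\rho_0$,

$$E\sum_{t\le s<\tau}\chi_s=o(1),\qquad \chi:=\beta+\frac{\vartheta}{\sqrt\rho}+\frac{\alpha^4}\rho.\tag{28}$$

**One step of $Y$.** Fix $t\le s<\tau$, and let $Z=\Delta|J|^2+2\eta\Delta U/\epsilon_s$. Since $\epsilon$ does not increase, $Y_{s+1}\ge Y_s+Z$. Until $\eta$ is fixed, only constants marked $K_\eta$ depend on it.

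Equations (9), (13) and (14) give

$$|E_s\Delta J|\le K(\alpha|\nabla U|+\alpha z|w|+\alpha^2b+\alpha^2\omega).$$

Hence

$$2J^TE_s\Delta J\ge-\frac{\eta\alpha}{2\epsilon}|\nabla U|^2-K_\eta\big(\beta Y+\vartheta\sqrt Y\big).$$

By (22), $E_s|\Delta J|^2\ge\frac12\sigma^2-K\alpha^2Y-K\alpha^4$. Adding $2\eta/\epsilon$ times (17), we obtain

$$E_sZ\ge\tfrac12\sigma^2+\frac{\eta\alpha}{2\epsilon}|\nabla U|^2-K_\eta\big(\beta Y+\vartheta\sqrt Y+\alpha^4\big).\tag{29}$$

To bound $|Z|$, put $\tilde\sigma=\sigma+\alpha^2+\vartheta$. By (22), $|\Delta J|\le K(\tilde\sigma+\alpha\sqrt Y)$. By (13), $|\Delta\mu|\le K(\alpha b+\alpha^2\omega^2)$. Then (16) gives

$$|\Delta U|\le K\big(\alpha b|\nabla U|+\alpha\omega bz+\alpha^2b^2+\alpha^2z\omega^2+\alpha^4\omega^4\big).$$

Using $\epsilon\ge\alpha$, we conclude that

$$|Z|\le K\Big(\frac{\eta\alpha}{\epsilon}|\nabla U|\sqrt Y+\sqrt\beta\,Y+\tilde\sigma\sqrt Y+\tilde\sigma^2\Big).\tag{30}$$

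The first two terms are at most $K\sqrt\alpha\,Y$, because $z^2\le\alpha$. Thus $|Z|\le(Y+\rho)/2$ for large $t$, provided $\tilde\sigma^2/\rho$ is below a fixed small constant. Furthermore,

$$\frac{2Z^2}{Y+\rho}\le K\Big(\frac{\eta^2\alpha}{\epsilon}|\nabla U|^2+\beta Y+\Phi(Y)\tilde\sigma^2+\frac{\tilde\sigma^4}\rho\Big).$$

Fix $\eta$ so small that the first term is absorbed by the gradient term in (29). Apply (18), using

$$\frac{1-2\Phi(Y)}\rho\le\Phi'(Y)\le\frac1\rho,\qquad Y\Phi'(Y)\le1,\qquad \sqrt Y\,\Phi'(Y)\le\frac1{\sqrt\rho}.$$

Writing $\Phi_s=\Phi(Y_{s\wedge\tau})$, we obtain a constant $K_2$, independent of $\rho$ and $t$, such that

$$E_s\Delta\Phi_s\ge\big(\tfrac12-K_2\Phi_s\big)\frac{\sigma_s^2}\rho-K_2\frac{\sigma_s^4}{\rho^2}-K_2\chi_s.\tag{31}$$

If $\tilde\sigma^2/\rho$ exceeds the fixed small constant, then $\sigma^2/\rho$ or $\chi$ is bounded below. After enlarging $K_2$, the right side of (31) is then at most $-1$. So (31) holds for every $t\le s<\tau$.

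**The contradiction.** Take $\rho=W\bar\rho$, where $W\ge1$ is a constant to be chosen. Since $0\le\Phi_s\le1$ and $\Phi_s\to0$ on $\mathcal E$,

$$\limsup_{s\to\infty}E\Phi_s\le P(\mathcal E^c)=o(1).\tag{32}$$

Let $\tau'$ be the first $s\in[t,\tau)$ with $\Phi_s\ge1/(4K_2)$, and let $\tau'=\infty$ if there is none. Sum (31) from $\tau'$ onwards. By (25), (28) and (32),

$$\frac{P(\tau'<\infty)}{4K_2}\le K_2E\Big[\frac\Gamma\rho+\frac{\Gamma^2}{\rho^2}\Big]+o(1)\le\frac KW+o(1).$$

Now sum (31) from $t$ onwards. The coefficient $\frac12-K_2\Phi_s$ is at least $\frac14$ on $\{\tau'=\infty\}$, and is always at least $\frac14-K_2$. The Cauchy–Schwarz inequality and (25) give

$$\begin{aligned}o(1)&\ge\frac{E\Gamma}{4\rho}-\frac{K_2}\rho E[\Gamma;\,\tau'<\infty]-\frac{K_2E\Gamma^2}{\rho^2}\\ &\ge\frac1{KW}-\frac KW\Big(\frac KW+o(1)\Big)^{1/2}-\frac K{W^2}.\end{aligned}$$

The constants do not depend on $W$ or $t$. Fixing $W$ large and letting $t\to\infty$ along the chosen sequence gives a contradiction.

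Therefore $P(\mathcal E)=0$, and collapse has probability zero. By Section 2, the limit of the information is almost surely at least $\mathcal I_*$. This completes the proof of the theorem. ∎
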